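# Collaborative Filtering at the Cost of the Best Questionnaire

Claude

*Autonomous unpublished manuscript*

**Abstract.** In interactive collaborative filtering, $n$ users estimate their grades for $m$ objects by probing a few objects each and sharing the outcomes. Suppose that every user has $\alpha n$ users within distance $D$. The known general algorithms charge each user at least $1/\alpha$ probes, however large the population is. Yet someone who knew the population's tastes could often place a user with exponentially fewer questions. Let $Q$ be the length of the best such questionnaire. We give a polynomial-time algorithm that starts with no knowledge of the tastes and gives every user $O(D)$ errors with
$$\tilde O\Big(Q+\frac{m}{\alpha n}+\frac1{\sqrt{\alpha^3 n}}\Big)$$
probes per user. Each of the three terms is necessary. A second algorithm tolerates any number of users with esoteric tastes. It gives $\tilde O(D)$ errors to almost all mainstream users and needs only the first two terms.

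## 1 Introduction

In *interactive collaborative filtering*, each of $n$ users has an unknown vector of binary grades for $m$ objects, called her *taste*. A user can learn one of her grades by a *probe*, and all outcomes are published. The aim is to estimate all tastes, and the cost is the largest number of probes made by one user. Work can be shared only if tastes recur, so a user is called *$(\alpha,D)$-prevalent* if at least $\alpha n$ users are within Hamming distance $D$ of her. Nisgav and Patt-Shamir [13], improving on [1, 9], give every prevalent user $O(D)$ errors with $O(\lceil m/n\rceil\alpha^{-1}\log^3(m+n))$ probes.¹

Up to logarithms, this bound is the sum of two costs. The first, $m/(\alpha n)$, is a user's share in surveying the objects for her community, and it vanishes as the population grows. The second, $1/\alpha$, is the price of finding out which community is hers, and it does not vanish. A system with ten thousand communities asks every user at least ten thousand questions.

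The second cost is unavoidable in the worst case, for example when the tastes are $1/\alpha$ unit vectors. But if the tastes are well separated, or organized in a taxonomy, then someone who knew them could place a user with about $\log(1/\alpha)$ questions. Can an algorithm exploit whatever structure is present, without being told what it is? The task looks circular. Choosing good questions requires knowing the tastes, and assembling a taste from many users' answers requires knowing who shares it.

**Our contribution.** We show that the answer is yes. Let $Q$ be the length of the best adaptive questionnaire that is given all tastes for free and errs by at most a constant times $D$ plus the respondent's distance from them.

- Our main result (Theorem 2) concerns populations in which all users are prevalent. Algorithm **Refine** gives *every* user $O(D)$ errors with
$$\tilde O\big(Q+m/(\alpha n)+(\alpha^3n)^{-1/2}\big)\tag{1}$$
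probes, where $\tilde O$ hides powers of $\log(mn)$. It assumes no generative model, separation or rank bound, and the deviations within a community may be adversarial. Up to logarithms, (1) is never worse than the earlier bound. Once $n\ge m/\alpha+\alpha^{-3}$ it is $\tilde O(Q)$, so ignorance of the tastes costs only a polylogarithmic factor. For example, with $\alpha=n^{-1/3}$, $m\le n^{2/3}$ and polylogarithmic $Q$, the cost drops from about $n^{1/3}$ to polylogarithmic.
- Algorithm **Peel** (Theorem 1) allows any number of non-prevalent users. For any constant $\delta>0$, it gives $\tilde O(D)$ errors to all but an expected $\delta n$ of the prevalent users with $\tilde O(Q+m/(\alpha n))$ probes.
- No term of (1) can be removed. In particular, the third is needed even when $Q=1$ (Theorem 3). Also, when non-prevalent users are present, no algorithm serves every prevalent user within (1) (Theorem 4).

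All users are assumed to be honest. The constants and powers of logarithms are large, and we have not tried to optimize them.

**Related work.** The interactive model is due to Drineas et al. [7]. Awerbuch et al. [2] solved reconstruction for $D=0$, and [1, 9, 13] treat $D>0$. All these bounds are at least linear in $1/\alpha$. From [9, 13] we take the plan of comparing users on a sample of the objects and then voting among similar users. Splitting users by their answers on disputed objects appears in [12]. Bresler and Karzand [4, 10] identify types with logarithmically many probes, in a model with randomly generated types.

When the tastes are *known*, the problem is one of active learning. Dasgupta, Lee and Long [6] and Dasgupta [5] approximate the best questionnaire greedily, and Price and Zhou [14] compete with it under adversarial noise. Our Lemma 1 is a variant of the lemma by which [14] relates its algorithm to the optimum. These algorithms receive the complete table of tastes, whereas here nobody can afford to reveal even one row. To our knowledge, no comparable guarantee was known for unknown tastes.

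Conditioning on rare coordinates, which we use in scouting, resembles partial identification in population recovery [15]. Our identification step uses the dichotomy behind the sunflower lemma [8].

**Organization.** Section 2 gives the model and the basic tools. Sections 3 and 4 present **Peel** and **Refine**. Section 5 proves the lower bounds.

¹ Theorem 5 of [13] prints the factor $\lceil m/(nD)\rceil$. We quote the factor from its introduction, which is consistent with the $\Omega(m/(\alpha n))$ bound in its Section 2.

## 2 Preliminaries

**Instances.** There is a set $P$ of $n$ users and a set $O$ of $m$ objects. User $i$ has a taste $A_i\in\{0,1\}^O$, fixed in advance. We write $\mathrm{dist}$ for Hamming distance and $\mathrm{dist}_\Psi$ for its restriction to $\Psi\subseteq O$. We assume that $\varphi=\alpha n$ is a positive integer. An instance is *homogeneous* if all users are $(\alpha,D)$-prevalent.

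Any set of prevalent users splits into at most $1/\alpha$ *classes*, each within distance $2D$ of a *prototype*. To see this, take as prototypes a maximal subset with pairwise distances above $2D$. Their balls of radius $D$ are disjoint.

**Algorithms.** Algorithms are adaptive and randomized, and all probe outcomes and coins are public. The *probe complexity* is the largest number of probes made by one participant. We also allow a *guest*: a participant with an arbitrary taste, whose answers influence nobody else.

**Questionnaires.** Let $V\subseteq\{0,1\}^O$ and let $\sigma\ge1$ be an integer. A *questionnaire of stretch $\sigma$* for $V$ is an adaptive randomized procedure, designed with full knowledge of $V$. It probes an unknown $x\in\{0,1\}^O$ and outputs $y$ such that, for every $x$,
$$\Pr\big[\mathrm{dist}(x,y)\le\sigma\,(D+\mathrm{dist}(x,V))\big]\ge 2/3 .$$
Let $Q_\sigma(V)$ be the least positive number of probes that suffices. In the following examples the stretch is constant, and $e$ is the distance from $x$ to the nearest prototype.

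- *Separated tastes.* Suppose the prototypes are $m/3$ apart. Then $O(\log(2/\alpha))$ random probes find the nearest one when $e\le m/12$. For larger $e$, any output will do.
- *Taxonomies.* In a complete binary tree of depth $t$, let each node of height $r$ own $2^r$ objects. Let each prototype like exactly the objects on one root-to-leaf path. Descend the tree, sampling $O(\log t)$ objects of each child. The choices are correct while the children own at least $4e$ objects, and later mistakes cost $O(e)$. So $O(t\log t)$ probes suffice for $2^t$ prototypes.
- *Any prevalent tastes.* Hold a knockout tournament among the prototypes, deciding each match on $O(\log^3(2/\alpha))$ random objects where the two differ. Each round loses a factor of at most $1+1/\log(2/\alpha)$, so $\tilde O(1/\alpha)$ probes suffice. Since $(\alpha^3n)^{-1/2}\le1/\alpha$, the bound (1) is always $\tilde O(\lceil m/n\rceil/\alpha)$.

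**Simple bounds on probe complexity.** An algorithm that gives guests stretch $\gamma$ becomes a questionnaire when the population is simulated. Hence it needs $Q_\gamma(V)$ probes on *every* instance, where $V$ is the instance's set of tastes. Even without guests, $\Omega(Q)$ probes are needed when $D=0$ and the tastes are $Q\le1/(2\alpha)$ unit vectors.

For the second term of (1), divide the users evenly among $\lfloor1/\alpha\rfloor$ random tastes. These are separated once $m$ exceeds a large multiple of $\log(2/\alpha)$. With $m/(4\alpha n)$ probes per user, half the grades of some taste remain unseen, which causes $\Omega(m)$ errors.

**Notation.** Let $\ell=\lceil c\log(mn)\rceil$ for a large constant $c$. Every Chernoff bound in Sections 2–4 fails with probability $e^{-\Omega(\ell)}$, and we use polynomially many of them. Thus all hold together *with high probability* (w.h.p.), meaning with probability $1-(mn)^{-\Omega(c)}$. Each step uses fresh coins.

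Once a *reference vector* $z$ is fixed, we identify a taste with the set of objects on which it differs from $z$. We say that the user *holds* these objects.

We often use the following form of Markov's inequality (cf. Lemma 1 of [13]).

**Fact 1.** *If all members of $G$ are within distance $d$ of $x$, then there are at most $d/\beta$ objects on which more than a $\beta$ fraction of $G$ disagree with $x$.*

**Tool: Counting and voting.** In $\mathrm{COUNT}(G,j,\tau)$, each member of $G$ probes $j$ with probability $r=\min(1,\ell/\tau)$. The result $\hat c$ is the number of holders found, divided by $r$. It is replaced by $0$ if it is below $\tau/2$. Let $c_j(G)$ be the true number of holders. Then w.h.p.
$$\hat c\le 2c_j(G),\qquad\text{and}\qquad \hat c\ge c_j(G)/2\ \text{ whenever } c_j(G)\ge\tau.\tag{2}$$
This is clear if $r=1$. Otherwise, Chernoff's bound gives a factor-two estimate when $c_j(G)\ge\tau/4$, and gives $\hat c=0$ when $c_j(G)<\tau/4$.

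In a *vote at resolution $\tau$*, each user involved probes each object with probability $\min(1,\ell/\tau)$. Let $G$ be a fixed set of at least $\tau$ of these users. W.h.p., on every object where at least two thirds of $G$ agree, the majority of the answers from $G$ is their common grade.

**Tool: What a short questionnaire implies.** Fix $q>0$ and let $\psi(p)=\max\{0,\min(p,1-p)-1/q\}$. For a distribution $\mu$ on tastes, with $p_j=\Pr_{x\sim\mu}[x_j=1]$, define
$$h(\mu)=\sum_j\psi(p_j).$$
This measures the disagreement on objects that split off more than a $1/q$ fraction of $\mu$. It is unchanged if a coordinate is flipped. Questionnaires enter our proofs only through the next lemma.

**Lemma 1.** *Let $q\ge12Q_\sigma(V)$. For every distribution $\mu$ on $V$, some ball of radius $\sigma(24h(\mu)+D)$ has probability at least $1/3$.*

*Proof:* Let $h=h(\mu)$, let $z$ be the coordinatewise majority of $\mu$, and let $J=\{j:\min(p_j,1-p_j)\ge2/q\}$. Draw $x\sim\mu$ and obtain $x'$ by copying $z$ on $J$. Then $\mathbb E\,\mathrm{dist}(x,x')\le2h$, so $\mathrm{dist}(x,x')\le12h$ except with probability $1/6$.

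Run an optimal questionnaire on $z$ and on $x'$ with the same coins. Each object probed in the run on $z$ distinguishes the two with probability at most $2/q$. So the runs coincide except with probability $1/6$. The run on $x'$ succeeds with probability at least $2/3$. Hence, with probability at least $1/3$, the output on $z$ is within $\sigma(12h+D)+12h$ of $x$. Fix coins for which this remains true. ∎

## 3 Algorithm Peel: Almost all users, in any population

In this section the population is arbitrary. Let $H$ be any set of prevalent users whose tastes have a questionnaire of stretch $\sigma$ and length $Q\ge1$. The algorithm is given $\alpha$, $D$, $Q$ and $\delta\in[1/n,1]$, but not $H$.

**Algorithm description.** The algorithm works on sets of users called *cells*, starting with $P$. A cell computes its majority taste, and then samples objects on which many members dissent. Users caught dissenting move to smaller cells. The rest adopt the majority taste. The parameters are
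$$q=12Q,\quad \varepsilon=\frac{\delta}{20\ell},\quad \theta=\varepsilon\varphi,\quad \lambda=\min\Big(1,\frac{\varepsilon}{D\ell}\Big),\quad K=\frac{8q\ell}{\varepsilon},$$
where division by zero gives $\infty$.

> **Algorithm 1: Peel$(C)$**
>
> 1. If $|C|<\theta$, output arbitrary vectors and stop. Otherwise let the reference $z$ be the result of a vote in $C$ at resolution $\theta$. Set $U\leftarrow C$, $J\leftarrow O$ and $\tau\leftarrow\max(\theta,\varepsilon|C|/q)$.
> 2. Repeat until an iteration has $r=\lambda$:
>    - Remove from $J$ every $j$ with $\mathrm{COUNT}(U,j,\tau)=0$.
>    - Sample each object of $J$ with probability $r=\min(\lambda,K/|J|)$. All users in $U$ probe the sample.
>    - Users who hold a sampled object leave $U$. Those with the same first such object form a new cell.
> 3. The users left in $U$ output $z$. Run **Peel** on each new cell.

The loop is cut off after $\ell$ iterations, and the recursion at depth $\ell$.

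**Analysis.** Let $b=D\ell^2/\varepsilon$.

**Lemma 2.** *W.h.p. no cutoff occurs. In Step 3, each user in $U$ holds at most $b$ objects of $J$, and each object outside $J$ has fewer than $\tau$ holders in $U$.*

*Proof:* Each object is held by at most $2/3$ of $C$, so new cells shrink by this factor. W.h.p. a user who survives an iteration holds at most $\ell/r$ objects of $J$, and she holds none if $r=1$. For $r=\lambda$ this gives the bound $b$.

Suppose instead that $r=K/|J|$. By (2), each object retained in the next iteration has at least $\tau/4$ holders. So at most $4|C|\ell/(r\tau)\le|J|/2$ objects are retained, which bounds the number of iterations. The last claim also follows from (2). ∎

**Theorem 1.** *Algorithm **Peel** w.h.p. makes $O\big(\delta^{-1}\ell^4(Q+m/(\alpha n))\big)$ probes per user. All users of $H$, except for at most $\delta n$ in expectation, make $O(\sigma\delta^{-1}\ell^3D)$ errors. In particular, their outputs are exact if $D=0$.*

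*Proof:* A user takes part in at most $\ell^2$ iterations, each costing $O(m\ell/\theta+K)$ probes. This gives the probe bound.

Split $H$ into at most $1/\alpha$ classes of diameter at most $4D$. Two classmates are separated only if an object on which they differ is sampled. This has probability at most $4D\lambda\ell^2\le4\varepsilon\ell$. So a user is separated from more than half of her class with probability at most $8\varepsilon\ell$. The classes smaller than $4\theta$ contain at most $4\varepsilon n$ users in total. Apart from these exceptions, every user of $H$ reaches Step 3 in a set $U$ that contains at least $2\theta$ members of her class.

Consider such a set $U$. If $\tau=\theta$, then by Fact 1 and Lemma 2 such a user holds at most $8D$ objects outside $J$. She makes at most $b+8D$ errors.

Otherwise $\tau=\varepsilon|C|/q$. Let $X$ be the set of users in $H\cap U$ with more than $b+4\sigma(24b+D)$ errors, and suppose that $|X|\ge\varepsilon|C|$. Each object outside $J$ is held by less than a $1/q$ fraction of $X$. So the uniform distribution on $X$ has $h\le b$. By Lemma 1, some $X'\subseteq X$ with $|X'|\ge|X|/3$ has diameter at most $2\sigma(24b+D)$.

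Each object outside $J$ is held by less than half of $X'$. By Fact 1, a member of $X'$ holds at most $4\sigma(24b+D)$ such objects, contradicting the definition of $X$. Hence $|X|<\varepsilon|C|$, and these sets contain at most $\varepsilon\ell n$ users over all cells.

The exceptions total at most $13\varepsilon\ell n$ in expectation. Including the failure event of Lemma 2 keeps the total below $\delta n$. ∎

## 4 Algorithm Refine: Every user, with $O(D)$ errors

We now assume a homogeneous instance with set of tastes $V$. The algorithm is given $\alpha$, $\sigma$ and an integer
$$T\ge Q_\sigma(V)+\frac m{\alpha n}+\frac1{\sqrt{\alpha^3n}}.$$
It does not need $D$. Throughout this section $q=12T$.

**Tool: Sparse covers** (Awerbuch and Peleg [3]). Given $n$ points in a metric space and $r>0$, one can find clusters with three properties:

- The $r$-ball around each point is contained in some cluster.
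- Each cluster lies within $(2\log_2n+1)r$ of one of the points, its *center*.
- Each point belongs to at most $\log_2n+1$ clusters.

The construction works in passes, each starting with all unserved points available. Pick an available point. Take the least integer $t\ge0$ such that increasing the radius around it from $2tr$ to $2(t+1)r$ at most doubles the number of available points. Serve the available points of the smaller ball by the union of their $r$-balls, make the larger ball unavailable, and repeat. The clusters of a pass are disjoint, and they serve at least half of the unserved points.

**Tool: Selecting a vector** (cf. SELECT in [1]). Given a list of vectors, a user probes, for each pair, $\ell$ random objects on which the two differ. She discards a vector that is wrong on more than $2/3$ of such a sample. W.h.p. the best vector survives, and every survivor is wrong on at most $3/4$ of the objects where it differs from the best. So every survivor has at most three times the least error.

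**Algorithm description.** The algorithm halves everyone's error in each phase. It covers the current estimates by clusters, takes each cluster's center as its reference, and samples the objects. On the sample, each user holds only polylogarithmically many objects. This leaves the following problem.

A *sparse instance* consists of users $I\subseteq U\subseteq P$, with tastes $x_i$ viewed as sets of objects, an integer $s\ge\ell$, and reals $d,E\ge0$ such that:

- **(S1)** Each user in $U$ holds at most $s$ objects.
- **(S2)** Each user in $I$ has at least $\varphi$ users of $U$ within distance $d$.
- **(S3)** Each distribution $\mu$ on $U$ with $h(\mu)\le37d$ gives probability at least $1/3$ to a set of diameter at most $E$.

A *target* is a vector $x$ with at least $\varphi$ users of $I$ within distance $d$. Its owner must find nearly all the objects she holds.

Algorithm **Sparse** first runs a random search in which a few lucky members of each community discover nearly their whole tastes. The search also leaves many incomplete drafts, and nobody knows whether her own draft is complete. Incomplete drafts are dangerous, since they may lack exactly the objects that make the questionnaire short. The algorithm therefore keeps a draft only if the omissions of a group of similar users are thinly spread. We will see that the resulting list can be searched greedily.

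> **Algorithm 2: Sparse.** Let $M=128s^2T$, $\theta=\lceil1/(\alpha T)\rceil$ and $k=6sq$.
>
> 1. *Census.* Set $u_j\leftarrow4\,\mathrm{COUNT}(U,j,\varphi/2)/\varphi$ for all $j$. If $M\ge1/\alpha$, skip Steps 2 and 3, and in Step 4 simply probe $Z=\{j:u_j>0\}$ and output $x\cap Z$.
>
>    To *survey* a set $G$ means to compute $\hat c_j(G)=\mathrm{COUNT}(G,j,\theta/u_j)$ for all $j$ with $u_j>0$. The other estimates are $0$.
> 2. *Scouting.* Start with the single cell $I$. For $\ell$ levels, do the following in each cell $C$.
>    - Survey $C$ and set $\pi_j=\min(1,M\hat c_j(C)/|C|)$.
>    - Each member probes each $j$ independently with probability $\pi_j$.
>    - She chooses uniformly among the objects $j$ with $\pi_j<1$ that she has just probed and holds, and enters the next-level cell $(C,j)$. If there is no such object, she stops scouting.
>
>    The *draft* $F_i\subseteq x_i$ consists of the objects that $i$ was found to hold in this step.
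> 3. *Certification.* Initially all of $I$ is active and the list $W$ is empty. Repeat while some user is active.
>    - Greedily form disjoint groups of exactly $\theta$ active users until no more can be formed. Each group must have a member, its *leader*, whose draft is within $12d$ of all its drafts. Deactivate the ungrouped users.
>    - Survey each group $G$. Its members probe $J(G)=\{j:\hat c_j(G)\ge\theta/(8q)\}$. Member $i$ *fails* if she holds more than $5d$ objects of $J(G)\setminus F_i$.
>    - If at least half of $G$ fail, deactivate those who fail. Otherwise add the leader's draft to $W$, call the non-failing members its *witnesses*, and deactivate all of $G$.
> 4. *Identification,* run by the owner of $x$. Let $Z$ be the set of objects she has probed in this step. Call $w\in W$ *live* if $\mathrm{dist}_Z(w,x)\le18d$ and $|w\setminus Z|>E+13d$. While some candidate is live, probe all objects that belong to at least a $1/(2sk)$ fraction of the live candidates. Output $x\cap Z$.

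The top-level algorithm uses $\kappa=10^6\sigma$ and $s=32\kappa^2\ell^3$. A *participant* is a user or the guest.

> **Algorithm 3: Refine.** Every participant starts with the zero vector as her estimate. For $R=m,m/2,m/4,\dots$, as long as $R\ge1$, run the following phase with
> $$\Delta=R/\kappa,\quad \rho=\min(1,16\kappa\ell^2/\Delta),\quad d=2\rho\Delta,\quad E=3650\sigma d,\quad e=4000\sigma d .$$
>
> 1. Build a sparse cover of the users' estimates with $r=9R$. For a cluster $U$, let $I$ be the set of users whose $3R$-balls are contained in $U$. Each participant finds the user estimate nearest to her own. Her *home* is a cluster containing its $9R$-ball.
> 2. Put each object in $\Psi$ independently with probability $\rho$.
> 3. Run Steps 1–3 of **Sparse** in each cluster, on the objects $\Psi$, with the cluster's center as reference. Each participant runs Step 4 in her home. The result, read as a vector of grades on $\Psi$, is her *sketch*.
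> 4. All users vote on all objects at resolution $\varphi$. A participant's new estimate is the majority of the answers of users whose sketches are within $3e$ of hers.
>
> Finally, each participant selects one of her $O(\log m)$ estimates.

Each phase has a budget of a large constant times $\ell^2s^3T$ probes per participant. A participant who exhausts it supplies arbitrary values for the rest of the phase.

**Analysis.** We first consider a sparse instance and a fixed target $x$. Call an object $j$ *popular* if $c_j(U)\ge\varphi/2$. Every nonzero $u_j$ is at least $1$, and (2) and (S1) give
$$\sum_ju_j\le 8s/\alpha,\qquad\text{and}\qquad u_j\ge2c_j(U)/\varphi\ \text{ for popular } j.\tag{3}$$
A survey therefore costs each member at most $\ell\sum_ju_j/\theta\le8s\ell T$ probes in expectation.

Fix a set $G_0$ of $\varphi$ users of $I$ within distance $d$ of $x$. Let $x^*$ consist of the objects of $x$ held by at least half of $G_0$. These are popular, and $|x\setminus x^*|\le2d$ by Fact 1. If $M\ge1/\alpha$, the owner of $x$ finds all of $x^*$ with at most $8sM$ probes. In Lemmas 3–5 we assume that $M<1/\alpha$.

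Call $i\in G_0$ *lucky* if $|x_i\setminus F_i|\le5d$.

**Lemma 3.** *W.h.p. at least $\ell\theta$ users are lucky.*

*Proof:* Since $T^2\ge1/(\alpha^3n)$ and $\alpha T<1$, we have $T\alpha\varphi\ge1/(\alpha T)\ge\theta/2$. Thus
$$M\alpha\varphi\ge64s^2\theta.\tag{4}$$

We follow a sequence of cells $C_0=I,C_1,\dots$, writing $G_t=G_0\cap C_t$ and $\Phi_t=|G_t|^2/|C_t|$. We maintain
$$|G_t|\ge\ell\theta\qquad\text{and}\qquad \Phi_t\ge2^t\alpha\varphi .$$
Both hold for $t=0$, the first by (4) and $M\alpha<1$.

Let $Y_t$ consist of the objects of $x^*$ held by at least half of $G_t$. By Fact 1, $|x\setminus Y_t|\le4d$. If $\pi_j=1$ for all $j\in Y_t$, then all members of $G_t$ are lucky and we are done.

Otherwise take $j\in Y_t$ with $\pi=\pi_j<1$, and let $C_{t+1}=(C_t,j)$. Write $a=c_j(C_t)$. Then $a\ge|G_t|/2\ge\theta\ge\theta/u_j$, so (2) gives $\pi\ge Ma/(2|C_t|)$. Each holder of $j$ in $C_t$ enters $C_{t+1}$ independently, with probability between $\pi/s$ and $\pi$. By (4),
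$$\frac{\pi|G_t|}{2s}\ \ge\ \frac{M\Phi_t}{8s}\ \ge\ 8s\theta\ \ge\ 8\ell\theta .$$
Chernoff's bound now gives $|G_{t+1}|\ge\pi|G_t|/(4s)\ge\ell\theta$ and $|C_{t+1}|\le2\pi a$. Therefore
$$\Phi_{t+1}\ \ge\ \frac{\pi|G_t|^2}{32s^2a}\ \ge\ \frac{M}{64s^2}\,\Phi_t\ =\ 2\Phi_t .$$
Since $\alpha\varphi\ge1/n$ and $\Phi_t\le n$, the sequence ends within $2\log_2n<\ell$ steps. ∎

**Lemma 4.** *Certification ends within $\ell$ rounds, and w.h.p. some $w^*\in W$ has $\mathrm{dist}(w^*,x)\le18d$.*

*Proof:* Each round deactivates at least half of the active users, which gives the first claim.

The drafts of lucky users are within $6d$ of $x$, and hence within $12d$ of each other. So each round leaves fewer than $\theta$ active lucky users ungrouped. A lucky user never fails. By Lemma 3, some lucky user must therefore belong to a group whose leader's draft enters $W$. This draft is within $12d+6d$ of $x$. ∎

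The next lemma shows that the certified list can be searched quickly, although its members need not be real tastes.

**Lemma 5.** *W.h.p., every iteration of identification at least halves the number of live candidates.*

*Proof:* Candidates never become live again. Suppose that $N$ are live before an iteration and more than $N/2$ are live after it. Let $Z$ be the probed set after the iteration. We construct a distribution that violates (S3).

*Disjoint petals.* Call $w\setminus Z$ the *petal* of a live candidate $w$. It has more than $E+13d$ and at most $s$ elements. Each object outside $Z$ lies in fewer than $N/(2sk)$ petals. So each petal meets fewer than $N/(2k)$ petals, counting itself. We can thus greedily choose live candidates $w_1,\dots,w_k$ with disjoint petals. By (S1),
$$\text{each user in } U \text{ holds objects from at most } s \text{ of these petals.}\tag{5}$$
Define $\mu$ by choosing $a\in\{1,\dots,k\}$ uniformly and then a uniform witness $i$ of $w_a$.

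*The distribution is spread out.* Let $X\subseteq U$ have diameter at most $E$, and fix $i_0\in X$. A witness of $w_a$ lacks at most $12d$ objects of $w_a$. If $X$ contains such a witness, then $i_0$ lacks at most $E+12d$ objects of $w_a$, so she holds an object of its petal. By (5), $\mu(X)\le s/k<1/3$. It remains to show that $h(\mu)\le37d$.

*Decomposing a witness.* For each $i\in I$, fix $\varphi$ neighbors as in (S2). Her *core* consists of the objects of $x_i$ held by at least half of these neighbors. Core objects are popular. For a witness $i$ from group $G$, let $L_i$ be her core minus $J(G)$.

Let $i$ be a witness of $w_a$. Then $x_i$ differs from $x\cap Z$ only on the petal of $w_a$, on $L_i$, and on the following *exceptional* objects:

- at most $18d$ objects of $Z$ on which $w_a$ and $x$ differ;
- at most $12d$ objects on which $w_a$ and $F_i$ differ;
- at most $5d$ objects of $x_i$ in $J(G)\setminus F_i$;
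- at most $2d$ objects of $x_i$ outside her core, by Fact 1.

There are at most $37d$ exceptional objects in all.

*The omissions are thinly spread.* Fix a popular object $j$. Let $k_j$ be the number of indices $a$ such that $j\in L_i$ for some witness $i$ of $w_a$.

Consider such an index, with group $G$. Since $j\notin J(G)$, (2) shows that $c_j(G)<\theta/u_j$ or $c_j(G)<\theta/(4q)$. There are more than $\theta/2$ witnesses, so at most a fraction $2/u_j+1/(2q)$ of them hold $j$.

For the same index, at least $\varphi/2$ neighbors of $i$ hold $j$. Each lacks at most $13d$ objects of $w_a$, and so holds an object of its petal. By (5), $k_j\varphi/2\le s\,c_j(U)$. By (3), this gives $k_j\le su_j$. Hence
$$\Pr_\mu[j\in L_i]\ \le\ \frac{k_j}{k}\cdot\frac2{u_j}+\frac1{2q}\ \le\ \frac{2s}k+\frac1{2q}.$$
For an unpopular object this probability is zero.

Each object lies in the chosen petal with probability at most $1/k$, and $(2s+1)/k\le1/(2q)$. So $x_i$ differs from the fixed vector $x\cap Z$ on $j$ with probability at most $1/q+\Pr_\mu[j\text{ is exceptional}]$. Thus $\psi(p_j)\le\Pr_\mu[j\text{ is exceptional}]$. Summing over $j$ gives $h(\mu)\le37d$, contradicting (S3). ∎

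**Lemma 6.** *On a sparse instance, w.h.p. **Sparse** makes $O(\ell s^3T)$ probes per participant and reconstructs a fixed target with at most $E+31d$ errors.*

*Proof:* The census costs $O(\ell T)$ probes, and the case $M\ge1/\alpha$ was treated above. In the other case, Lemmas 4 and 5 show that each of Steps 2–4 has at most $\ell$ levels, rounds or iterations. By (2) and (S1), $\sum_j\pi_j\le2sM$ in each cell, and $|J(G)|\le16sq$ in each group. An iteration of identification costs at most $2s^2k$ probes. Adding the surveys and applying Chernoff's bound gives the probe bound.

The candidate $w^*$ always satisfies $\mathrm{dist}_Z(w^*,x)\le18d$. At the end it is not live, so $|w^*\setminus Z|\le E+13d$. Hence $|x\setminus Z|\le E+31d$. ∎

We now turn to **Refine**. The questionnaire may use objects outside $\Psi$, and the distribution in Lemma 5 depends on $\Psi$. We therefore need the sample to preserve $h$ for all distributions at once. Write $h_\Psi(\mu)=\sum_{j\in\Psi}\psi(p_j)$.

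**Lemma 7.** *Suppose that all users start a phase with at most $R$ errors. Then w.h.p.:*

*(a) For all $v,v'$ among the participants' tastes and current estimates,*
$$\mathrm{dist}_\Psi(v,v')\le\max\{2\rho\,\mathrm{dist}(v,v'),\,d\}\quad\text{and}\quad\rho\,\mathrm{dist}(v,v')\le\max\{2\,\mathrm{dist}_\Psi(v,v'),\,d\}.$$

*(b) For every cluster $U$ and every distribution $\mu$ on $U$, $\ \rho\,h(\mu)\le h_\Psi(\mu)+d$.*

*Proof:* Both claims are trivial if $\rho=1$. Otherwise $d=32\kappa\ell^2$, and (a) is Chernoff's bound.

For (b), take the center of $U$ as reference. Each member holds at most $(18\log_2n+10)R\le\ell R$ objects of $O$. Let $p_j(\mu)$ be the probability of holding $j$, let $\xi_j$ indicate that $j\in\Psi$, and put
$$\Gamma=\sup_\mu\Big|\sum_j(\xi_j-\rho)\,\psi(p_j(\mu))\Big| .$$

We use two standard inequalities [11, Lemma 6.3 and Theorem 4.12]. Let $F$ be convex and increasing, and let the $\epsilon_j$ be independent uniform signs. *Symmetrization* states that, for independent bounded random functions $f_j$,
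$$\mathbb E\,F\Big(\sup\Big|\sum_j(f_j-\mathbb Ef_j)\Big|\Big)\le\mathbb E\,F\Big(2\sup\Big|\sum_j\epsilon_jf_j\Big|\Big).$$
*Contraction* states that, if $\psi$ is 1-Lipschitz with $\psi(0)=0$ and $t$ ranges over a bounded set of vectors,
$$\mathbb E\,F\Big(\sup_t\Big|\sum_j\epsilon_j\psi(t_j)\Big|\Big)\le\mathbb E\,F\Big(2\sup_t\Big|\sum_j\epsilon_jt_j\Big|\Big).$$

Apply the first to $f_j=\xi_j\psi(p_j)=\psi(\xi_jp_j)$, and then the second conditionally on $\xi$. The resulting sum is linear in $\mu$, so its absolute value is largest at a single user. For $\beta=1/(16\kappa\ell)$ we obtain
$$\mathbb E\exp(\beta\Gamma)\ \le\ \mathbb E\exp\Big(4\beta\max_{i\in U}\Big|\sum_{j\text{ held by }i}\epsilon_j\xi_j\Big|\Big)\ \le\ 2n\big(1+\rho(\cosh4\beta-1)\big)^{\ell R}.$$
Since $\cosh4\beta-1\le16\beta^2$ and $\rho R=\kappa d/2$, this is at most $2n\exp(\beta d/2)$. Markov's inequality gives $\Pr[\Gamma>d]\le2n\exp(-\beta d/2)=2n\exp(-\ell)$. ∎

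For a participant with taste $x$, let $D_x=D+\mathrm{dist}(x,V)$. At least $\varphi$ users are within $D_x$ of $x$.

**Lemma 8.** *Suppose that all users, and a participant with taste $x$, start a phase with at most $R$ errors. If $\Delta\ge D_x$, then w.h.p. she ends it with at most $R/2$ errors.*

*Proof:* We first check that each cluster is a sparse instance on $\Psi$. Its tastes are within $\ell R$ of its center, and $2\rho\ell R\le s$. So Lemma 7(a) gives (S1).

Tastes within $\Delta$ of each other have estimates within $3R$, and are within $d$ on $\Psi$. Since all users are prevalent and $D\le\Delta$, this gives (S2).

For (S3), suppose that $h_\Psi(\mu)\le37d$. By Lemma 7(b), $h(\mu)\le38d/\rho$. Also $D\le\Delta=d/(2\rho)$. Lemma 1 gives a set of probability at least $1/3$ and diameter at most $1825\sigma d/\rho$. By Lemma 7(a), its diameter on $\Psi$ is at most $E$.

Next, $x$ is a target in the participant's home. Indeed, the users within $\Delta$ of $x$ have estimates within $3R$ of hers, and so within $6R$ of the estimate that defines her home. They therefore belong to $I$. The same reasoning applies to every user. By Lemma 6, no budget is exhausted, and all these sketches have at most $E+31d\le e$ errors.

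Let $N$ be the set of users whose sketches are within $3e$ of hers. It contains all users within $\Delta$ of $x$, so $|N|\ge\varphi$. Every member of $N$ is within $5e$ of $x$ on $\Psi$. By Lemma 7(a), she is within $10e/\rho=80000\sigma\Delta$ of $x$ on $O$.

The vote is correct wherever at least two thirds of $N$ agree with $x$. By Fact 1, this leaves at most $240000\sigma\Delta\le R/2$ objects. ∎

We can now state the main result.

**Theorem 2.** *Let $V$ be the set of tastes of a homogeneous instance, and let*
$$T\ge Q_\sigma(V)+\frac m{\alpha n}+\frac1{\sqrt{\alpha^3n}}.$$
*Algorithm **Refine** runs in polynomial time and has probe complexity $O(\sigma^6\,T\log^{12}(mn))$. W.h.p. every user makes $O(\sigma D)$ errors. A guest with any fixed taste $x$ w.h.p. makes $O(\sigma(D+\mathrm{dist}(x,V)))$ errors.*

*Proof:* There are at most $\ell$ phases, each with budget $O(\ell^2s^3T)$, where $s=O(\sigma^2\ell^3)$. The final selection costs $O(\ell^3)$ probes. Every step takes polynomial time.

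Fix a participant with taste $x$, and note that $D_x\ge D$. By induction, Lemma 8 applies to her and to all users in every phase with $R\ge\kappa D_x$. If this includes the last phase, her last estimate has less than one error and so is exact. Otherwise she enters the first phase with $R<\kappa D_x$ with at most $R$ errors. In both cases one of her estimates has at most $\kappa D_x$ errors. The selected one has at most $3\kappa D_x$. ∎

## 5 Lower bounds

Section 2 showed that the first two terms of (1) are needed. We now show that the third term and the homogeneity assumption are needed too. Throughout, $\varphi\ge20\log_2n$ and $\alpha\le10^{-3}$. We put $a=2\alpha$ and $g=\lfloor1/(8\alpha)\rfloor\ge1/(16\alpha)$. The letter $T$ now denotes the probe complexity of an arbitrary algorithm.

**Tool: Comparison with a null population.** In the *real* experiment, a secret $S$ is drawn, and the tastes are then drawn independently from distributions that depend on $S$. In the *null* experiment, the tastes are independent of each other and of $S$. Given $S$ and a transcript, let $r_i$ be the real probability that the taste of user $i$ agrees with her answers, divided by the null probability.

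For fixed coins, the likelihood ratio of the transcript is $\prod_ir_i\ge1-\sum_i\max(0,1-r_i)$. So the real probability of any event is at least its null probability minus
$$\eta=\mathbb E_{\rm null}\sum_i\max(0,1-r_i).$$

The first construction hides a small community in the noise of a large one. It becomes visible only when a single user probes two of its blocks.

**Theorem 3.** *Let $\gamma,D\ge1$ be integers, $k=2\gamma+1$, $\alpha\le1/(1000k)$ and $m\ge D/\alpha$. Suppose that on every homogeneous instance with $Q_4(V)=1$, an algorithm gives all users at most $\gamma D$ errors with probability at least $2/3$. Then $T>1/(200k\sqrt{\alpha^3n})$.*

*Proof:* Form $g$ blocks of $D$ objects. All other objects have grade zero. The secret $S$ is a uniform set of $k$ blocks.

In the real experiment, user 1 likes exactly the blocks of $S$. Every other user has this taste with probability $a$, likes only block $j$ with probability $a$ for each $j\notin S$, and otherwise likes nothing. By Chernoff's bound, with probability at least $0.98$ there are $\varphi$ users with taste $S$ and $\varphi$ with taste $0$. The instance is then homogeneous, because a single block is within $D$ of $0$.

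A questionnaire can probe one random object of $S$ and output $S$ or $0$ accordingly. Let $e\le D+\mathrm{dist}(x,V)$ be the distance from $x$ to the nearer of these two vectors. If $e\le kD/3$, the nearer one is chosen with probability at least $2/3$. Otherwise both are within $e+kD\le4e$. Thus $Q_4(V)=1$.

In the null experiment, user 1 likes nothing. Every other user likes only block $j$ with probability $a$ for each of the $g$ blocks, and otherwise likes nothing.

For $i\ne1$, we have $r_i\ge1$ unless she finds a liked block in $S$ and also probes another block of $S$. Fix the coins and the other tastes. Her probes are then determined until she finds a liked block, so she finds one with probability at most $Ta$. The null transcript is independent of $S$, so $r_i<1$ with probability at most $Ta\cdot Tk^2/g^2$. Also $r_1=1$ unless user 1 probes $S$. Hence, if $T\le1/(200k\sqrt{\alpha^3n})$,
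$$\eta\ \le\ \frac{naT^2k^2}{g^2}+\frac{Tk}g\ \le\ 512k^2\alpha^3nT^2+16k\alpha T\ <\ 0.04 .$$

A vector within $\gamma D<kD/2$ of $S$ has fewer than $3kD/2$ ones, more than $kD/2$ of them in $S$. By Markov's inequality, a fixed vector has this property with probability at most $3k/g<0.05$. This bounds the null probability that the output of user 1 is within $\gamma D$ of $S$.

So with real probability at least $0.95-0.04-0.02$, the instance is homogeneous and the algorithm fails. This is a contradiction. ∎

For $D=1$ and $m=\lceil1/\alpha\rceil$, the third term of (1) exceeds the second by a factor of order $\sqrt{\alpha n}$. So it is not implied by the other two.

**Theorem 4.** *Let $D=0$ and $m\ge\varphi+1/\alpha$. Suppose that an algorithm reconstructs all prevalent users exactly, with probability at least $2/3$, whenever their tastes have $Q_1=1$. Then $T>1/(40\sqrt\alpha)$.*

*Proof:* Use $g$ *common* objects and $\varphi$ *rare* objects. In the null experiment, user 1 likes nothing. Every other user likes exactly the pair $\{j,u\}$ with probability $a/\varphi$ for each common $j$ and rare $u$, and otherwise likes nothing.

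The secret is a uniform common object $j^*$. In the real experiment, user 1 has taste $\{j^*\}$. For the other users, the pairs containing $j^*$ are replaced by $\{j^*\}$, with probability $a$, and by each $\{u\}$, with probability $a/\varphi$. The probability of liking nothing drops by $a$.

Each of the at most $n$ tastes that contain a rare object has at most two owners in expectation. By Chernoff's bound, with probability at least $0.98$ the prevalent tastes are exactly $\emptyset$ and $\{j^*\}$. Probing $j^*$ is then a questionnaire of stretch 1.

For $i\ne1$, the ratio $r_i$ is at least $1$ if she finds exactly one liked object. There are two other cases.

- She finds two. Then $r_i=0$ if one of them is $j^*$, and $r_i=1$ otherwise. For fixed coins and other tastes, she follows a decision tree of depth $T$, which has at most $T^2$ leaves with two positive answers. So this case has null probability at most $T^2a/\varphi$.
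- She finds none. Then $r_i=1$ unless she probed $j^*$. If she did, the probability of her answers falls by at most $aT/\varphi$ from a null value of at least $3/4$. So $1-r_i\le2aT/\varphi$.

In the null experiment each user probes $j^*$ with probability at most $T/g$. Therefore
$$\eta\le\frac{3naT^2}{\varphi g}+\frac Tg\le\frac{7T^2}g,$$
which is at most $0.07$ if $T\le1/(40\sqrt\alpha)$. In the null experiment, user 1 outputs $\{j^*\}$ with probability at most $1/g<0.02$. The contradiction follows as in Theorem 3. ∎

Take $n\ge\alpha^{-3}$ and $m=2\alpha n$, and measure $Q$ on the prevalent tastes. All three terms of (1) are then constant, yet serving every prevalent user takes $\Omega(\alpha^{-1/2})$ probes. Some exceptional users, as allowed in Theorem 1, are therefore unavoidable.
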